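# A MINIMUM PRINCIPLE FOR HAMILTON-JACOBI INEQUALITIES ON SMOOTH MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of a theorem of Ledyaev and Zhu: for a locally Lipschitz differential inclusion with compact convex values on a smooth manifold, whose trajectories satisfy a compactness condition, the value function of a lower semicontinuous terminal cost is the unique bilateral solution of the Hamilton-Jacobi equation. The proof applies one minimum principle to two compact sets, the graph of a trajectory and a reachable set. It needs no viability theorem, inf-convolution or Gronwall estimate.

The same principle yields their criteria for strong monotonicity (for locally Lipschitz dynamics) and weak monotonicity (for locally bounded upper semicontinuous dynamics). Their theorem on the minimal time function follows under their compactness and escape time conditions.

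## 1. INTRODUCTION

This paper concerns the passage from subgradient inequalities for a lower semicontinuous function on a manifold $M$ to inequalities along trajectories of a differential inclusion
$$\dot c(t)\in F(c(t)).\tag{1.1}$$
Three examples show the form that such inequalities take.

Suppose first that $\varphi$ does not increase along a trajectory $c:[0,T]\to M$. Then the minimum of $\varphi$ on the graph of $c$ is attained at time $T$.

The second example is the multidirectional mean value inequality of Clarke and Ledyaev [4]. It gives conditions under which the minimum of a function on a truncated cone is attained on the base.

The third example is the problem
$$V_t+h(m,V_m)=0,\qquad V(\theta,\cdot)=l,\tag{1.2}$$
where $h$ is the lower Hamiltonian of $F$. A supersolution dominates the optimal value function if its minimum on each reachable set in $(-\infty,\theta]\times M$ is attained at time $\theta$.

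In each case a minimum over a compact set is attained at the final time. We prove this in Theorem 3.1, under a hypothesis that is symmetric in the function and the indicator of the set. One must satisfy the inequality for the lower Hamiltonian, and the other the inequality for the upper Hamiltonian. For the three sets above, the required inequality follows at once from the definition of a subgradient.

Our main application is the existence and uniqueness theorem of Ledyaev and Zhu for (1.2), [12, Theorem 7.5], which is Theorem 5.2 below. We also prove the two monotonicity criteria on which their proof rests, [12, Theorems 6.5 and 6.10], and the companion result [12, Theorem 7.11]. Nothing proved in [12] is used. Two assumptions of [12] cannot be taken literally as printed. We use them in the form in which the proofs there use them (Remark 2.1).

Bilateral solutions in $R^N$ are due to Barron and Jensen [2], whose uniqueness argument uses regularization by inf-convolution. The approach through invariance goes back to Subbotin [14] and Frankowska [9]; see also [5, 13, 15]. It is the simplest approach previously known to us, and it requires two theorems with different proofs. Weak monotonicity is obtained by constructing approximate trajectories, and strong monotonicity by a Gronwall-type estimate. Lower semicontinuous functions are handled by passing to epigraphs and approximating horizontal normals or, as in [12], by inf-convolution. A local monotone trajectory must then be continued to the final time.

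In our proof of Theorem 5.2, the single penalization in Theorem 3.1 replaces all of these steps. The only existence theorem it uses is Peano's. Polygonal arcs appear only in the separate criterion for weak monotonicity, which contains an existence theorem for upper semicontinuous inclusions.

The penalization is the classical doubling of variables [7], in the form of [6, Lemma 3.1]. Minimizing a function over a cone is a known way to prove mean value inequalities [1, 16], and these are linked to weak monotonicity in [11]. Clarke [3] characterized the reachable set by a Hamiltonian condition on its normals. Our contribution is the symmetric principle and its use for both halves of the comparison theorem, which we have not found in the literature.

Section 2 fixes the notation and assumptions. The minimum principle is proved in Section 3. Section 4 treats monotonicity and invariance, and Section 5 treats Hamilton-Jacobi equations. Theorem 5.2 does not depend on Section 4.2.

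## 2. PRELIMINARIES AND NOTATION

Let $M$ be a finite-dimensional, Hausdorff, paracompact $C^\infty$ manifold. We write $\bar R:=(-\infty,+\infty]$ and denote the closed Euclidean unit ball by $B$. The indicator $\delta_K$ equals $0$ on $K$ and $+\infty$ elsewhere. A minimum over the empty set is $+\infty$.

For a lower semicontinuous $\varphi:M\to\bar R$ with $\varphi(m)<\infty$, put
$$\partial_F\varphi(m):=\{dg(m): g\text{ is }C^1\text{ near }m,\ \varphi-g\text{ has a local minimum at }m\}.$$
This set is taken to be empty if $\varphi(m)=\infty$. The limiting subdifferential $\partial\varphi(m)$ consists of the limits of $p_i\in\partial_F\varphi(m_i)$ with $(m_i,\varphi(m_i))\to(m,\varphi(m))$. The singular subdifferential $\partial^\infty\varphi(m)$ consists of the limits of $\lambda_ip_i$ for such $p_i$ and $\lambda_i\to0^+$. These definitions do not involve coordinates, so in local arguments we identify a chart with an open subset of $R^N$.

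Throughout, $F(m)\subset T_m(M)$ is nonempty, compact and convex. A *trajectory* is a locally absolutely continuous curve satisfying (1.1) almost everywhere. The lower and upper Hamiltonians are
$$h(m,p):=\min_{v\in F(m)}\langle p,v\rangle,\qquad H(m,p):=\max_{v\in F(m)}\langle p,v\rangle.$$

**Assumption (H1).** Each point has a chart in which, for some $L$ and all $x,y$,
$$F(x)\subset F(y)+L|x-y|B.$$

**Assumption (H2).** $F$ is locally bounded and has closed graph.

Assumption (H1) implies (H2) and the continuity of $H$. Under (H2), $h$ is lower semicontinuous. Moreover, in a chart, for each $x$ and $\eta>0$ we have $F(y)\subset F(x)+\eta B$ for all $y$ near $x$.

*Remark 2.1.* In [12], (H1) is printed as
$$H(m',dg(m'))-H(m,dg(m))\le L\rho(m',m)\sup_U\|dg\|$$
for all smooth $g$ and all $m'\in U$. Here $\rho$ is a Riemannian distance, and $L$ and the neighborhood $U$ depend on $m$. Read literally, this excludes $F\equiv\{1\}$ on $R$. It also admits $F(0)=[-1,1]$, $F(x)=\{0\}$ for $x\ne0$. There all trajectories are constant, and Theorems 6.5 and 7.5 of [12] fail for $\varphi(x)=l(x)=\arctan x$. The proof in [12, (6.11)] uses the inequality for $g$ linear in the coordinates, with one constant for all pairs of points. For compact convex values this is exactly our (H1).

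Similarly, (H2) is printed in [12] as finiteness of $H$, with closed graph as a standing assumption, but it is used as local boundedness [12, Lemma 6.12]. Local boundedness cannot be dropped: $F(0)=\{1\}$, $F(x)=\{-1/x\}$ for $x\neq0$ has closed graph and no trajectory from $0$.

**Definition 2.2.** A lower semicontinuous function $\varphi$ satisfies the *weak inequality* at $m$ if $h(m,p)\le0$ for all $p\in\partial_F\varphi(m)$. It satisfies the *strong inequality* at $m$ if $H(m,p)\le0$ for all $p\in\partial_F\varphi(m)$.

For functions on $R\times M$ these terms refer, unless we say otherwise, to
$$\tilde F(t,m):=\{1\}\times F(m).$$
At a covector $(a,p)$, the Hamiltonians of $\tilde F$ are $a+h(m,p)$ and $a+H(m,p)$, and the upper Hamiltonian of $-\tilde F$ is $-a-h(m,p)$. Both $\tilde F$ and $-\tilde F$ inherit (H1) and (H2) from $F$. The Fréchet subdifferential of $(t,m)\mapsto\varphi(m)+bt$ is $\{b\}\times\partial_F\varphi(m)$.

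**Lemma 2.3.** *Let $\varphi:M\to\bar R$ be lower semicontinuous and let $m\in M$. For trajectories $c:[0,\tau)\to M$ with $\tau>0$ and $c(0)=m$, consider the property*
$$\varphi(c(t))\le\varphi(m)\quad\text{for all small }t>0.\tag{2.1}$$

(a) *Under (H2), if some such trajectory satisfies (2.1), then $\varphi$ satisfies the weak inequality at $m$.*

(b) *Under (H1), such trajectories exist. If all of them satisfy (2.1), then $\varphi$ satisfies the strong inequality at $m$.*

*Proof.* Let $p=dg(m)\in\partial_F\varphi(m)$, with $g$ as in the definition. Then (2.1) gives
$$g(c(t))\le g(m)\quad\text{for all small }t>0.\tag{2.2}$$

(a) If $h(m,p)>0$, then $h(m',dg(m'))>0$ for $m'$ near $m$. Hence $g\circ c$ is strictly increasing near $0$, contrary to (2.2).

(b) Fix $v\in F(m)$. In a chart, let $f(x)$ be the unique point of $F(x)$ nearest to $v$. By (H1), $f$ is locally bounded, and every cluster value of $f(y)$ as $y\to x$ is a point of $F(x)$ nearest to $v$. Thus $f$ is continuous. By Peano's theorem, a continuous vector field has a local $C^1$ integral curve through each point. This gives a trajectory with $c(0)=m$ and $\dot c(0)=v$. Now (2.2) yields $\langle p,v\rangle\le0$. □

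## 3. A MINIMUM PRINCIPLE FOR LOWER SEMICONTINUOUS FUNCTIONS

**Theorem 3.1** (Minimum principle). *Let $F$ satisfy (H1). Let $w:R\times M\to\bar R$ be lower semicontinuous, let $K\subset R\times M$ be compact, and let $O\subset R\times M$ be open. Suppose that one of the functions $w$, $\delta_K$ satisfies the weak inequality on $O$ and the other satisfies the strong inequality on $O$. Then*
$$\min_Kw=\min_{K\setminus O}w.$$

*Proof.* We may assume that $\min_Kw<\infty$. Fix $\varepsilon>0$. Let $\varphi$ be the function satisfying the weak inequality, and let $\psi$ be the other function minus $\varepsilon t$. Then
$$\langle q,v\rangle\le-\varepsilon\qquad\text{for all }y\in O,\ q\in\partial_F\psi(y),\ v\in\tilde F(y).\tag{3.1}$$
The sum $\varphi+\psi=w+\delta_K-\varepsilon t$ attains a finite minimum $\mu$ at some $\bar z\in K$. It suffices to show that $\bar z\notin O$. Indeed, we then have
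$$\min_{K\setminus O}w\le w(\bar z)\le\min_Kw+2\varepsilon\max_K|t|,$$
and $\varepsilon$ is arbitrary.

Suppose that $\bar z\in O$. Take a chart with $\bar z=0$ and a closed ball $D\subset O$ about $0$ on which $\tilde F$ is Lipschitz with constant $L$ and bounded by $C$. Let $(x_n,y_n)$ minimize
$$\varphi(x)+\psi(y)+n|x-y|^2+|y|^2$$
over $D\times D$. The minimum is at most $\mu$, and $\varphi,\psi$ are bounded below on $D$. So, along a subsequence, $x_n$ and $y_n$ converge to a common point $z$. By lower semicontinuity,
$$\varphi(z)+\psi(z)+|z|^2+\limsup_n\, n|x_n-y_n|^2\le\mu\le\varphi(z)+\psi(z).$$
Hence $z=0$ and $n|x_n-y_n|^2\to0$.

For large $n$ both points are interior to $D$, and minimality in each variable gives
$$p_n:=2n(y_n-x_n)\in\partial_F\varphi(x_n),\qquad -p_n-2y_n\in\partial_F\psi(y_n).$$
The weak inequality provides $v_n\in\tilde F(x_n)$ with $\langle p_n,v_n\rangle\le0$. Choose $v_n'\in\tilde F(y_n)$ with $|v_n'-v_n|\le L|x_n-y_n|$. By (3.1),
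$$\varepsilon\le\langle p_n+2y_n,v_n'\rangle\le\langle p_n,v_n'-v_n\rangle+2C|y_n|\le2Ln|x_n-y_n|^2+2C|y_n|\to0,$$
a contradiction. □

## 4. MONOTONICITY AND INVARIANCE FOR DIFFERENTIAL INCLUSIONS

### 4.1. Strong monotonicity

Here the compact set is the graph of a trajectory.

**Theorem 4.1.** *Under (H1), the following are equivalent for a lower semicontinuous $\varphi:M\to\bar R$:*

(i) *$\varphi(c(T))\le\varphi(c(0))$ for every $T>0$ and every trajectory $c$ on $[0,T]$.*

(ii) *$H(m,p)\le0$ for all $m\in M$ and $p\in\partial_F\varphi(m)$.*

(iii) *$H(m,p)\le0$ for all $m\in M$ and $p\in\partial\varphi(m)\cup\partial^\infty\varphi(m)$.*

*Proof.* Conditions (ii) and (iii) are equivalent because $\partial_F\varphi\subset\partial\varphi$ and $H$ is continuous and positively homogeneous in $p$. Lemma 2.3(b) shows that (i) implies (ii).

(ii) implies (i). Put
$$K:=\{(t,c(t)):0\le t\le T\},\qquad O:=\{t<T\}.$$
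From each point of $K\cap O$ the graph of $c$ continues within $K$, so $\delta_K$ satisfies the weak inequality on $O$ by Lemma 2.3(a). The function $w(t,m):=\varphi(m)$ satisfies the strong inequality. Theorem 3.1 gives $\varphi(c(T))=\min_Kw\le\varphi(c(0))$. □

### 4.2. Weak monotonicity

Here the compact set is a cone. Although $F$ need not be Lipschitz, Theorem 3.1 applies to a constant multifunction containing it locally.

**Theorem 4.2.** *Under (H2), the following are equivalent for a lower semicontinuous $\varphi:M\to\bar R$:*

(i) *For each $m_0\in M$ there are $\tau>0$ and a trajectory $c$ on $[0,\tau]$ with $c(0)=m_0$ and $\varphi(c(t))\le\varphi(m_0)$ for all $t\in[0,\tau]$.*

(ii) *$h(m,p)\le0$ for all $m\in M$ and $p\in\partial_F\varphi(m)$.*

(iii) *$h(m,p)\le0$ for all $m\in M$ and $p\in\partial\varphi(m)\cup\partial^\infty\varphi(m)$.*

*Proof.* Conditions (ii) and (iii) are equivalent because $h$ is lower semicontinuous and positively homogeneous in $p$. Lemma 2.3(a) shows that (i) implies (ii).

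(ii) implies (i). Take a chart with $m_0=0$. Choose $C,\tau>0$ so that $2C\tau B$ lies in the chart and $F$ is bounded by $C$ on this ball. Fix $n$, and put $\sigma:=\tau/n$ and $x_0:=0$.

Given $k<n$ and $x_k$ with $|x_k|\le kC\sigma$, let $U$ be the open ball of radius $2C\sigma$ about $x_k$. Let $Q\subset CB$ be the closed convex hull of $F(U)$. Apply Theorem 3.1 on the manifold $U$, with the constant multifunction $Q$ and
$$w(t,x):=\varphi(x),\qquad K:=\{(t,x_k+tv):0\le t\le\sigma,\ v\in Q\},\qquad O:=\{t<\sigma\}.$$
Since $F\subset Q$ on $U$, the function $w$ satisfies the weak inequality. By convexity, trajectories of $\{1\}\times Q$ starting in $K$ remain in $K$ until $t=\sigma$. So $\delta_K$ satisfies the strong inequality on $O$ by Lemma 2.3(b). We obtain
$$x_{k+1}\in x_k+\sigma Q\quad\text{with}\quad\varphi(x_{k+1})\le\varphi(x_k).\tag{4.1}$$

Let $c_n$ be the polygonal arc with $c_n(k\sigma)=x_k$. These arcs are $C$-Lipschitz, so a subsequence converges uniformly on $[0,\tau]$ to a Lipschitz arc $c$. Lower semicontinuity and (4.1) give $\varphi(c(t))\le\varphi(m_0)$.

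It remains to check that $c$ is a trajectory. Let $c$ be differentiable at $t\in(0,\tau)$, and let $\eta>0$. The closed convex set $P:=F(c(t))+\eta B$ contains $F(x)$ for all $x$ near $c(t)$. Hence, for small $s>0$ and large $n$, all slopes of $c_n$ on $[t,t+s]$ lie in $P$. So does their average $(c_n(t+s)-c_n(t))/s$. Letting $n\to\infty$, then $s\to0$, then $\eta\to0$, we get $\dot c(t)\in F(c(t))$. □

*Remark 4.3.* Relation (4.1) is a form of the Clarke-Ledyaev inequality [4]. That inequality is used in the same way to build polygonal arcs in [10]. The passage to the limit is the classical one [8].

Taking $\varphi=\delta_S$ for a closed set $S$ in Theorems 4.1 and 4.2 gives the criteria for strong and weak invariance, [12, Theorem 6.7 and Corollary 6.13].

## 5. HAMILTON-JACOBI EQUATIONS ON MANIFOLDS

### 5.1. The initial value problem

Fix $\theta\in R$ and a lower semicontinuous $l:M\to\bar R$. For $t\le\theta$, define the value function
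$$V(t,m):=\inf\{l(c(\theta)):c\text{ is a trajectory on }[t,\theta],\ c(t)=m\}.$$
As in [12], functions on $(-\infty,\theta]\times M$ are extended by $+\infty$ for $t>\theta$.

**Definition 5.1.** Let $u:(-\infty,\theta]\times M\to\bar R$ be lower semicontinuous with $u(\theta,\cdot)=l$. It is a *supersolution* of (1.2) if
$$a+h(m,p)\le0\quad\text{whenever }t<\theta\text{ and }(a,p)\in\partial_Fu(t,m).$$
It is a *subsolution* if
$$a+h(m,p)\ge0\quad\text{whenever }t\le\theta\text{ and }(a,p)\in\partial_Fu(t,m).$$
A *bilateral solution* is a function that is both.

Thus a supersolution satisfies the weak inequality for $\tilde F$ on $\{t<\theta\}$. A subsolution satisfies the strong inequality for $-\tilde F$ on all of $R\times M$.

We need only the following case of the compactness assumption of [12].

**Assumption (H3).** Let $c_i$ be trajectories on $[0,t_i]$ with $c_i(0)\to m$ and $t_i\to T\in(0,\infty)$. Then there is a trajectory $c$ on $[0,T]$ to which a subsequence converges uniformly on $[0,\tau]$ for every $\tau<T$.

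**Theorem 5.2.** *Let (H1) and (H3) hold, and let $l:M\to\bar R$ be lower semicontinuous. Then $V$ is the unique bilateral solution of (1.2). Moreover, $v\le V\le u$ for every subsolution $v$ and every supersolution $u$.*

In [12], $l$ is also assumed to be finite and bounded below.

*Proof.* *Compactness.* Every trajectory on a compact interval can be prolonged to arbitrarily long intervals. Otherwise, (H3) would give a prolongation of maximal length, which Lemma 2.3(b) would prolong further.

By prolonging to $[0,T+1]$ and applying (H3), we see that any sequence of trajectories on $[0,T]$ with convergent initial points has a subsequence converging uniformly on $[0,T]$ to a trajectory. Consequently the infimum defining $V$ is attained, $V$ is lower semicontinuous, and for $t_0\le\theta$ and $m_0\in M$ the reachable set
$$K:=\{(t,c(t)):t_0\le t\le\theta,\ c\text{ is a trajectory on }[t_0,\theta],\ c(t_0)=m_0\}$$
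is compact.

*$V$ is a bilateral solution.* Clearly $V(\theta,\cdot)=l$. By concatenation of trajectories, $t\mapsto V(t,c(t))$ is nondecreasing along every trajectory, and it is constant along an optimal one. The first fact and Lemma 2.3(b), applied to $-\tilde F$, show that $V$ is a subsolution. The second fact and Lemma 2.3(a), applied to $\tilde F$, show that $V$ is a supersolution.

*$v\le V$.* Let $c$ be optimal for $(t_0,m_0)$. Its graph, traversed backwards, is a trajectory of $-\tilde F$. Theorem 4.1 on the manifold $R\times M$ gives
$$v(t_0,m_0)\le v(\theta,c(\theta))=V(t_0,m_0).$$

*$V\le u$.* Put $O:=\{t<\theta\}$. By concatenation and prolongation, every trajectory of $\tilde F$ starting in $K$ remains in $K$ until time $\theta$. So $\delta_K$ satisfies the strong inequality on $O$ by Lemma 2.3(b), while $u$ satisfies the weak inequality there. Theorem 3.1 gives
$$V(t_0,m_0)=\min_{K\setminus O}u=\min_Ku\le u(t_0,m_0).$$

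Applying both inequalities to a bilateral solution proves uniqueness. □

### 5.2. The boundary value problem

Let $S\subset M$ be closed. We consider
$$h(m,V_m)=-1,\qquad V|_S=0,\tag{5.1}$$
and the minimal time function
$$V(m):=\inf\{T\ge0:\text{some trajectory has }c(0)=m,\ c(T)\in S\}.$$

**Definition 5.3.** Let $u:M\to\bar R$ be lower semicontinuous with $u|_S=0$. It is a *supersolution* of (5.1) if $h(m,p)\le-1$ for all $m\in M\setminus S$ and $p\in\partial_Fu(m)$. It is a *subsolution* if $h(m,p)\ge-1$ for all $m\in\overline{M\setminus S}$ and $p\in\partial_Fu(m)$. A *bilateral solution* is a function that is both.

**Assumption (H4).**

(a) Assumption (H3) holds with the limit trajectory required to exist only on $[0,T)$.

(b) Every trajectory on a bounded interval $[0,T)$ that avoids $S$ extends to a trajectory on $[0,T]$.

Part (b) follows from the escape time condition of [12]. Indeed, a trajectory violating (b) would have the same finite escape time from $M\setminus S$ as from $M$.

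**Theorem 5.4.** *Under (H1) and (H4), the minimal time function $V$ is the unique bilateral solution of (5.1) that is bounded below.*

*Proof.* *Compactness.* Let $c_i$ be trajectories with $c_i(0)\to m$, $c_i(t_i)\in S$ and $t_i\to T<\infty$. We claim that some trajectory from $m$ meets $S$ by time $T$. If $T=0$, local boundedness of $F$ gives $c_i(t_i)\to m$, so $m\in S$.

If $T>0$, pass to a subsequence with limit $c$ on $[0,T)$. Either $c$ meets $S$, or it extends to $[0,T]$. In the latter case take a coordinate ball about $c(T)$ on which $F$ is bounded by $C$. For $\tau<T$ close to $T$ and large $i$, the arc $c_i|_{[\tau,t_i]}$ stays in this ball. Hence
$$\limsup_i|c_i(t_i)-c(T)|\le2C(T-\tau),$$
and letting $\tau\to T$ gives $c(T)\in S$. The claim shows that $V$ is lower semicontinuous and that its finite values are attained.

*$V$ is a bilateral solution.* The function $V(c(t))+t$ is nondecreasing along every trajectory, and it is constant along an optimal one until $S$ is reached. Apply Lemma 2.3 to $V(m)+t$, using part (b) for $-\tilde F$ and part (a) for $\tilde F$.

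*$v\le V$ for every subsolution $v$.* In the interior of $S$ we have $\partial_Fv=\{0\}$, so the subsolution inequality holds on all of $M$. Theorem 4.1, applied to $v(m)+t$ and $-\tilde F$, gives $v(c(0))\le T$ whenever $c(T)\in S$.

*$V\le u$ for every supersolution $u$ bounded below.* Suppose that $u(m_0)<V(m_0)$. Consider the trajectories from $m_0$, including the trivial one on $\{0\}$, that satisfy
$$u(c(t))+t\le u(m_0)\quad\text{throughout their domain}.\tag{5.2}$$
They avoid $S$, since $c(t)\in S$ would give $V(m_0)\le t\le u(m_0)$. By Theorem 4.2, applied to $u(m)+t$ on $R\times(M\setminus S)$, each one defined on a compact interval can be prolonged while preserving (5.2).

The supremum $T$ of their lengths therefore satisfies $0<T\le u(m_0)-\inf u$. By (H4)(a) and lower semicontinuity, some trajectory on $[0,T)$ satisfies (5.2). It avoids $S$, so it extends to $[0,T]$ by (H4)(b), and (5.2) persists at $T$. It can then be prolonged beyond $T$, a contradiction.

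The two comparisons prove uniqueness. □
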